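# What a Discarded Flow Measures: Flow-Based Distribution Matching as Margin Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow-Based Distribution Matching (FBDM) trains an encoder together with a velocity field that is later discarded. We identify the objective left for the encoder when the field is optimized under a bound $L$ on its time-integrated Lipschitz constant. For nearest-center assignment and any representation law, it is equivalent, with dimension-free constants, to an explicit trade-off between a soft margin and a $k$-means cost. The lower bound holds for every assignment rule. For positive continuous densities we obtain the exact asymptotics $\text{const}\cdot(\text{cut})^{1/3}(\text{variance})^{2/3}e^{-2L/3}$. When capacity limits bind, the cosine assignment used by FBDM shears the paths and has a strictly worse exponent, which we compute under stated conditions. Assignment by squared angle attains the optimal exponent $2/3$.

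## 1 Introduction

Many self-supervised methods train an encoder alongside an auxiliary network, so the encoder learns from whatever that network cannot absorb. When the auxiliary network is a Lipschitz critic, optimizing it out leaves a Wasserstein distance. In FBDM (Jiao et al., 2026), each normalized representation is assigned to a reference center and moved there along a great circle. The auxiliary network regresses the velocities of these paths. We ask what is left when this network is optimized out.

For an unrestricted field, nothing need be left. Under nearest-center assignment, distinct paths do not meet at intermediate times, so every encoder has zero loss. Any signal must then come from a limit on the field. Jiao et al. analyze fields satisfying

$$\int_0^1\operatorname{Lip}\big(v(\cdot,t)\big)\,dt\le L. \tag{1}$$

Under further assumptions they deduce good classification from a loss of order $e^{-2L}$ or less. They do not determine what loss a given encoder can reach.

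We show that two tasks compete for the budget $L$. Early in the flow, the field must pull apart nearby points with different destinations. Late in the flow, it must contract each cluster to its center. Separating points at distance $a$ costs $\log(1/a)$, and contracting by a factor $b$ costs $\log(1/b)$. The loss records what remains undone at each end.

Our contributions are:

- A two-sided, non-asymptotic characterization of the optimized flow loss as a margin-clustering objective. It needs no density and covers finite datasets and collapsed encoders.
- The exact large-budget asymptotics for positive continuous densities, including the constant.
- The optimal exponent under capacity limits, an assignment that attains it, and the smaller exponent attained by cosine assignment.

## 2 Related Work

Flow matching is due to Lipman et al. (2023), and its geodesic form to Chen and Lipman (2024). Benton et al. (2024) bound sampling error using the regression loss and the integral in (1). For unrestricted fields, the minimal loss vanishes under optimal couplings (Pooladian et al., 2023; Cai et al., 2026). Closest to our setting, Lim et al. (2026, Appendix D.4) bound from below the Lipschitz constant of a field that fits Euclidean semidiscrete transport *exactly*, both within and across cells. We treat budgets too small for an exact fit and determine the optimal error.

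Weighted perimeters govern how well Lipschitz generators fit disconnected targets (Salmona et al., 2022; Issenhuth et al., 2023). They also arise as limits of graph cuts (Narayanan et al., 2006). The link between margins and Lipschitz extension appears in von Luxburg and Bousquet (2004). Our overlap function is a measure version of the vertex-cover quantity of Gottlieb et al. (2014). Kim et al. (2026) observe that jointly learned flow sources tend to collapse. To our knowledge, the optimal regression loss under (1) has not been characterized before.

## 3 The Flow Loss at a Fixed Budget

**Notation.** Let $\mathbb S$ be the unit sphere in $\mathbb R^d$, $d\ge3$. We write $|\cdot|$ for the Euclidean norm and $\angle$ for geodesic distance. Fix distinct centers $c_1,\dots,c_K\in\mathbb S$, $K\ge2$, and set $\Delta=\min_{i\ne j}|c_i-c_j|$. For $x\neq -c_k$ and $\omega=\angle(x,c_k)$, put

$$\xi_k(x)=\log_x c_k=\frac{\omega}{\sin\omega}\,(c_k-x\cos\omega).$$

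### 3.1 Assignments and Paths

An *assignment* is a random pair $(X,\kappa)\in\mathbb S\times[K]$ with $X\ne-c_\kappa$ almost surely. Here $X$ is the representation and $\kappa$ labels its destination. Let $Z_s$, $s\in[0,1]$, be the constant-speed shortest arc from $X$ to $c_\kappa$. Its velocity is $U_s=\xi_\kappa(Z_s)/(1-s)$ for $s<1$.

An assignment is *monotone* if any two points $(x,i),(x',j)$ in its support satisfy

$$\angle(x,c_i)^2+\angle(x',c_j)^2\le\angle(x,c_j)^2+\angle(x',c_i)^2. \tag{2}$$

Nearest-center assignment is monotone. It is the population form of the FBDM rule when the two views coincide and the capacities do not bind.

### 3.2 Optimizing Out the Field

FBDM uses a $C^1$ clock $s(t)$ with $\dot s>0$ and samples $s$ uniformly. Write $v(z,t)=\dot s(t)u_{s(t)}(z)$ and $w(s(t))=\dot s(t)^2$. This substitution preserves the integral in (1). Omitting the normalization $1/d$, the optimized loss is

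$$D(L)=\inf\left\{\int_0^1w(s)\,\mathbb E|u_s(Z_s)-U_s|^2\,ds\;:\;\int_0^1\operatorname{Lip}(u_s)\,ds\le L\right\}.$$

The infimum is over Borel fields $u:[0,1]\times\mathbb R^d\to\mathbb R^d$. The weight $w$ is continuous and positive on $[0,1]$.

### 3.3 A Margin-Clustering Objective

Call a Borel set $G\subset\mathbb S\times[K]$ *$a$-separated* if $|x-x'|\ge a$ whenever $(x,i),(x',j)\in G$ and $i\ne j$. Define

$$T(a)=\inf_{G\ a\text{-separated}}\Pr\{(X,\kappa)\notin G\},\qquad V=\mathbb E\big|X-\mathbb E[X\mid\kappa]\big|^2 .$$

The *overlap* $T(a)$ is the mass that must be deleted to obtain margin $a$, and $V$ is the $k$-means cost of the assignment. Set

$$\Psi(L)=\inf\big\{a\,T(a)+b\,V\;:\;a,b\in(0,1],\ ab\ge e^{-L}\big\}.$$

This objective involves neither paths nor the positions of the centers.

## 4 Theoretical Analysis

### 4.1 Questions Guiding the Analysis

We ask which property of the representations $D$ measures, how it ranks encoders whose losses decay at the same rate, and how it depends on the assignment rule. The appendices give complete proofs.

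### 4.2 A Two-Sided Characterization

**Theorem 1 (The flow loss is a margin-clustering objective).** *Let $L\ge0$.*

*(i) Every assignment satisfies $D(L)\ge C^{-1}\Psi(L+C)$, where $C$ depends only on $\Delta$ and $w$.*

*(ii) Every monotone assignment with path lengths at most $\bar\omega<\pi$ satisfies $D(L+C)\le C\,\Psi(L)$, where $C$ depends only on $\Delta$, $w$ and $\bar\omega$.*

Part (i) covers the expected training loss of FBDM with minibatches, capacities and two views: take $X$ to be a random view and $\kappa$ its assigned label. It also covers the perturbed targets of FBDM when the reference components are disjoint. Conditioning on the independent perturbation changes only the centers, on which $\Psi$ does not depend.

For a fixed assignment as in (ii), minimizing over $a$ and $b$ gives the following rates as $L\to\infty$.

| Representation law | Order of $D(L)$ |
|---|---|
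| $V>0$ and $T(a)\asymp a^\alpha$ as $a\to0$, with $\alpha\ge0$ | $e^{-(1+\alpha)L/(2+\alpha)}$ |
| $V>0$ and margin $a_*=\sup\{a\le1:T(a)=0\}>0$ | $(V/a_*)\,e^{-L}$ |
| Constant $X$, at least two labels used | $(1-\max_k\Pr\{\kappa=k\})\,e^{-L}$ |

For separated clusters, the loss therefore measures $k$-means cost divided by margin. If instead $V>0$ and $T(a)>0$ for all $a>0$, then $e^L\Psi(L)\to\infty$. For large $L$, every such encoder has a larger flow loss than a collapsed encoder, even when capacities force the collapsed encoder to use many centers.

### 4.3 Exact Asymptotics

Let $X$ have a positive continuous density $\rho$, and use nearest-center assignment with closed cells $\Omega_k$. Let $\Gamma$ be the set of points lying in exactly two cells, with area element $dA$. On $\Gamma\cap\Omega_i\cap\Omega_j$, let $J=\xi_i-\xi_j$ and let $n$ be the unit normal pointing into $\Omega_i$. Define

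$$P=\int_\Gamma|J|^3\rho\,dA,\qquad V_s=\mathbb E\big|U_s-\mathbb E[U_s\mid\kappa]\big|^2 .$$

Here $P$ is a density-weighted cut. Since $U_1=-\log_{c_\kappa}X$, the quantity $V_1$ is the $k$-means cost in tangent coordinates.

Let $\ell^*(s)$ be the least Lipschitz constant of a field that fits $U_s$ exactly. In this setting it depends on the centers but not on $\rho$. Set

$$\Lambda=\int_0^1\Big(\ell^*(s)-\frac1s-\frac1{1-s}\Big)ds .$$

**Theorem 2 (The loss is a geometric mean of cut and variance).** *The constant $\Lambda$ is finite, and as $L\to\infty$,*

$$D(L)\sim\frac{3^{7/6}}{2e}\,\big(w(0)P\big)^{1/3}\big(w(1)V_1\big)^{2/3}\,e^{-2(L-\Lambda)/3}.$$

For large budgets the loss thus ranks such encoders by $PV_1^2$, whatever the clock. Direct regression to the assigned centers has no factor corresponding to $P$. Thinning the density in a narrow band around $\Gamma$ barely changes the direct regression loss, yet makes $PV_1^2$ arbitrarily small.

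### 4.4 Binding Capacities

Keep the density assumption and fix $m\in(1/K,1)$. Call an assignment *feasible* if $\Pr\{\kappa=k\}\le m$ for all $k$. The *cosine assignment*, which is the population form of the FBDM rule, maximizes $\mathbb E\langle X,c_\kappa\rangle$ over feasible assignments. By Lagrange duality its cells are

$$\Omega_k=\{x:\langle x,c_k\rangle-\psi_k\ge\langle x,c_j\rangle-\psi_j\text{ for all }j\}.$$

The prices $\psi_k\ge0$ vanish at unsaturated centers. We take $\psi=0$ if nearest-center assignment is feasible. Define $\Gamma,J,n$ from these cells.

**Assumption 1 (Acute, regular cells).** We have $\langle x,c_k\rangle>0$ on each $\Omega_k$. For $i\ne j$, the set $\Gamma\cap\Omega_i\cap\Omega_j$ is dense in $\Omega_i\cap\Omega_j$.

This holds for small prices when the centers are in general position and the origin is interior to their convex hull.

**Theorem 3 (Cosine assignment loses in the exponent).**

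*(i) Every feasible assignment has $D(L)\ge C^{-1}e^{-2L/3}$. The feasible assignment minimizing $\mathbb E\angle(X,c_\kappa)^2$ has $D(L)\le Ce^{-2L/3}$. Here $C$ does not depend on $L$.*

*(ii) Under Assumption 1, the cosine assignment satisfies*

$$\lim_{L\to\infty}\frac{\log D(L)}{L}=-\frac2{2+\Theta},\qquad\Theta=\sup_\Gamma\frac{|J|}{\langle J,n\rangle}\in[1,\infty).$$

*Moreover, $\Theta>1$ if and only if nearest-center assignment is infeasible.*

With unequal prices, neighboring cosine cells slide past each other as they separate. The field must fit the whole velocity jump $J$, but only its normal component opens a gap in which to do so.

**Remark (Velocity energy).** Jiao et al. add a penalty $\beta|u|^2$ on ImageNet. Since

$$|u-U|^2+\beta|u|^2=\frac{|(1+\beta)u-U|^2+\beta|U|^2}{1+\beta},$$

the optimal penalized value under (1) is

$$\frac{\beta}{1+\beta}\Big(\int_0^1w\Big)\,\mathbb E\angle(X,c_\kappa)^2+\frac{D((1+\beta)L)}{1+\beta}.$$

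The first term is direct geodesic regression, and Theorems 1–3 describe the second. This is an identity of optimal values and does not model their stop-gradient updates.

## 5 Conclusion

Under a Lipschitz budget, the auxiliary flow scores an encoder by the margin and tightness of its clusters. Our lower bound holds for arbitrary assignments. The upper bounds concern the stated population assignments with unperturbed centers, and minibatch or view noise can add a positive floor. Throughout, we optimize over all fields satisfying (1). The training dynamics of a particular network remain open.

## References

- J. Benton, G. Deligiannidis, A. Doucet. Error bounds for flow matching methods. *TMLR*, 2024.
- W. Cai, Z. Zhao, N. Liu. Straight flows on curved spaces. arXiv:2612.10304, 2026.
- R. T. Q. Chen, Y. Lipman. Flow matching on general geometries. *ICLR*, 2024.
- L.-A. Gottlieb, A. Kontorovich, R. Krauthgamer. Efficient classification for metric data. *IEEE Trans. Inf. Theory*, 2014.
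- T. Issenhuth, U. Tanielian, J. Mary, D. Picard. Unveiling the latent space geometry of push-forward generative models. *ICML*, 2023.
- Y. Jiao, W. Ma, H. Qi, D. Sun. Learning a flow to self-supervised representations. arXiv:2609.29350, 2026.
- J. Kim, J. Park, S. Jeon, S. Kim. Better source, better flow. arXiv:2602.05951, 2026.
- S. H. Lim, A. Gupta, M. W. Mahoney, N. B. Erichson. Coarse-graining optimal transport for rollout-free post-training of flow matching. arXiv:2610.41269, 2026.
- Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel, M. Le. Flow matching for generative modeling. *ICLR*, 2023.
- U. von Luxburg, O. Bousquet. Distance-based classification with Lipschitz functions. *JMLR*, 2004.
- H. Narayanan, M. Belkin, P. Niyogi. On the relation between low density separation, spectral clustering and graph cuts. *NeurIPS*, 2006.
- A.-A. Pooladian et al. Multisample flow matching. *ICML*, 2023.
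- A. Salmona, V. De Bortoli, J. Delon, A. Desolneux. Can push-forward generative models fit multimodal distributions? *NeurIPS*, 2022.
- C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

## A Preliminaries

### A.1 Key Notation and Proof Sketch

| Symbol | Meaning |
|---|---|
| $\delta(s)$ | Difference of two paths at time $s$ |
| $N(s)$ | $\lvert\delta(s)\rvert+\lvert\dot\delta(s)\rvert$ |
| $\mathcal E(s,\ell)$ | Infimum of $\mathbb E\lvert u(Z_s)-U_s\rvert^2$ over $\ell$-Lipschitz maps $u$ |
| $L_0,\ L_1$ | Budget spent by a field on $[0,\frac12]$ and on $[\frac12,1]$ |

The constant $C$ may change between occurrences. We use Kirszbraun's theorem: a Lipschitz map from a subset of $\mathbb R^d$ to $\mathbb R^d$ extends to $\mathbb R^d$ with the same constant. Since $|U_s|\le\pi$, we always project the values of an extension onto the ball of radius $\pi$.

The argument has three steps.

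1. **Compare two paths.** For monotone assignments, exact fitting at time $s$ costs at most $1/s+1/(1-s)+C$.
2. **Localize the loss.** Underspending early costs overlap, and underspending late costs variance. This gives Theorem 1.
3. **Resolve both ends.** Rescaling identifies $\mathcal E$ near $s=0$ and $s=1$. Convex duality then gives Theorem 2, and the same rescaling detects the shear in Theorem 3.

### A.2 Reduction to a Budget Profile

**Lemma 1 (The budget can be allocated time by time).** *The function $\mathcal E$ is Borel, is nonincreasing in $\ell$, and vanishes exactly when $\ell\ge\ell^*(s)$. The function $D$ is convex, and*

$$D(L)=\inf\Big\{\int_0^1w(s)\,\mathcal E(s,\ell(s))\,ds:\ \ell\ge0,\ \int_0^1\ell\le L\Big\}.$$

*Proof.* By Kirszbraun's theorem, $\ell^*(s)$ is the least $\ell$ with $|\dot\delta(s)|\le\ell|\delta(s)|$ for all pairs of paths from the support. If a pair violates this inequality, so do nearby pairs, which forces $\mathcal E(s,\ell)>0$.

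Take a countable family $(b_r,h_r)$ that is dense, under locally uniform convergence, among pairs consisting of a vector and a 1-Lipschitz map. Then

$$\mathcal E(s,\ell)=\inf_r\mathbb E|b_r+\ell h_r(Z_s)-U_s|^2$$

is a countable infimum of continuous functions. Given a profile $\ell(s)$, choosing the first index within a prescribed tolerance of the infimum gives a Borel field. This proves the formula. Convexity holds because both the loss and the budget are convex in the field. ∎

### A.3 Geometry of Two Paths

Part (c) below is a form of Mather's shortening lemma (Villani, 2009, Chapter 8). We prove it because the leading coefficients must be exactly one.

**Lemma 2 (Two-path estimates).** *There are absolute constants $s_0\in(0,\frac14]$ and $C$ such that any two shortest constant-speed arcs $z,z':[0,1]\to\mathbb S$ satisfy the following.*

*(a) $N(s)\le CN(s')$ for all $s,s'$.*

*(b) For $s\le s_0$,*
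$$|\delta(s)|\le(1+Cs)\big(|\delta(0)|+s|\dot\delta(s)|\big),\qquad|\delta(1)|\le C\big(|\delta(0)|+|\dot\delta(s)|\big).$$

*(c) If the endpoints satisfy (2), then $|\dot\delta(s)|\le\big(\frac1s+\frac1{1-s}+C\big)|\delta(s)|$ for $0<s<1$.*

*Proof.* Let $\omega,\omega'\le\pi$ be the speeds. Since $\ddot z=-\omega^2z$ and $|\omega-\omega'|\le|\dot\delta|$, we have $|\ddot\delta|\le\pi^2N$. Gronwall's inequality gives (a).

Taylor expansion at $s$ gives $|\delta(s)|\le|\delta(0)|+s|\dot\delta(s)|+Cs^2N(s)$. Absorbing the last term proves the first bound in (b). The second follows from the first and (a).

For (c), let the arcs run from $x$ to $y$ and from $x'$ to $y'$, and put $h=\angle(x,x')$. We first show that

$$\langle\delta(0),\dot\delta(0)\rangle\ge-|\delta(0)|^2. \tag{3}$$

If $h\in\{0,\pi\}$, the left side vanishes. Otherwise, since $\exp_x$ is 1-Lipschitz,

$$\angle(x',y)^2\le|\log_xx'-\dot z(0)|^2=h^2+\omega^2-\frac{2h}{\sin h}\langle x',\dot z(0)\rangle .$$

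Add the symmetric inequality and use (2) to get $\langle\delta(0),\dot\delta(0)\rangle\ge-h\sin h$. As $h\sin h\le4\sin^2(h/2)=|\delta(0)|^2$, this proves (3).

Let $s\le s_0$ and $q=|\delta(0)+s\dot\delta(0)|$. By (3),

$$q^2\ge(1-2s)|\delta(0)|^2+s^2|\dot\delta(0)|^2,$$

so $s|\dot\delta(0)|\le q$ and $sN(0)\le2q$. Taylor expansion at $0$ gives $|\delta(s)|\ge(1-Cs)q$ and $|\dot\delta(s)|\le(1/s+C)q$. This proves (c) on $(0,s_0]$ when $s_0$ is small.

For any $s\in(0,1)$, the triangle inequality and Cauchy–Schwarz give

$$\angle(x,y')^2\le s\omega^2+\frac{\angle(z(s),y')^2}{1-s}.$$

Adding the symmetric inequality shows that the restrictions of the arcs to $[s,1]$ also satisfy (2). Applying (3) to them yields $\langle\delta,\delta+(1-s)\dot\delta\rangle\ge0$, so $|\delta(s)|/(1-s)$ is nondecreasing. For $s\in[s_0,\frac12]$ we obtain

$$N(s)\le CN(s_0)\le C|\delta(s_0)|\le C|\delta(s)|.$$

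Time reversal covers $s\ge\frac12$. ∎

## B Proof of Theorem 1

### B.1 The Cost of Separation and Contraction

**Lemma 3 (Each end has its own cost).** *For every assignment and $s\le s_0$,*

$$\mathcal E(1-s,\ell)\ge V_{1-s}\big(1-\ell s(1+Cs)\big)_+^2,\qquad V_{1-s}\ge V/C. \tag{4}$$

*Every field of finite budget has loss at least $C^{-1}(aT(a)+bV)$, where $a=e^{-L_0-C}$ and $b=e^{-L_1-C}$.*

*Proof.* Draw two paths independently given a common label, so that $\delta(1)=0$. Lemma 2(b), reversed in time, gives

$$|\delta(1-s)|\le s(1+Cs)|\dot\delta(1-s)|,\qquad|\delta(0)|\le C|\dot\delta(1-s)|.$$

Let $r,r'$ be the two residuals of an $\ell$-Lipschitz map at time $1-s$. Then $|r-r'|\ge|\dot\delta|-\ell|\delta|$ and $\mathbb E|r|^2\ge\frac12\mathbb E|r-r'|^2$. Since $\mathbb E|\dot\delta(1-s)|^2=2V_{1-s}$ and $\mathbb E|\delta(0)|^2=2V$, this proves (4).

Next consider two paths with different labels and $|\delta(0)|<a$, where $a$ is below a constant depending on $\Delta$. As $|\delta(1)|\ge\Delta$, Lemma 2(b) provides $C_1\ge1$ such that, for $s\le s_0$,

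$$|\dot\delta(s)|\ge1/C_1,\qquad|\delta(s)|\le\sigma(s)|\dot\delta(s)|,\qquad\sigma(s):=(1+C_1s)(s+C_1a).$$

Their residuals at time $s$ differ by at least $(1-\ell\sigma)_+/C_1$. The labeled starting points whose residual is less than half of this value therefore form an $a$-separated set. Its complement has probability at least $T(a)$, so

$$\mathcal E(s,\ell)\ge C^{-1}T(a)\big(1-\ell\sigma(s)\big)_+^2. \tag{5}$$

Now let $\ell(s)=\operatorname{Lip}(u_s)$ and $a=e^{-L_0-C}$ with $C$ large. Then

$$\int_0^{s_0}\frac{ds}{\sigma}\ge\log\frac{s_0}{C_1a}-C_1\ge L_0+1 .$$

Since $1/\sigma\le\ell+(1-\ell\sigma)_+/\sigma$, Cauchy–Schwarz gives

$$1\le\int_0^{s_0}\frac{(1-\ell\sigma)_+}{\sigma}\,ds\le\Big(\frac1{C_1a}\int_0^{s_0}(1-\ell\sigma)_+^2\,ds\Big)^{1/2}.$$

By (5), the loss on $[0,s_0]$ is at least $aT(a)/C$. In (4) we may enlarge $s(1+Cs)$ to $(1+C_1s)(s+C_1b)$, increasing $C_1$ if needed. The same computation then bounds the loss on $[1-s_0,1]$ below by $bV/C$. ∎

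Since $L_0+L_1\le L$, Lemma 3 proves Theorem 1(i).

### B.2 A Matching Field

**Lemma 4 (Exact fitting away from the ends suffices).** *Suppose all path lengths are at most $\bar\omega<\pi$, and put $\theta=\Delta/(8\pi)$. For $a,b\in(0,1]$,*

$$\mathcal E(s,C/a)\le CT(a)\quad(s\le\theta a),\qquad\mathcal E(s,C)\le V_s\le CV\quad(s\ge1-\theta). \tag{6}$$

*Consequently, whenever the integral is finite,*

$$D\Big(C+\int_{\theta a}^{1-\theta b}\ell^*(s)\,ds\Big)\le C\big(aT(a)+bV\big). \tag{7}$$

*Proof.* The ratio $\omega/\sin\omega$ is a smooth function of $\cos\omega\in(-1,1]$. Hence $\xi_k$ is Lipschitz on the cap of radius $\bar\omega$ about $c_k$, with a constant depending only on $\bar\omega$. Paths with equal labels therefore satisfy

$$|\dot\delta(s)|\le\frac{C|\delta(s)|}{1-s},\qquad|\dot\delta(s)|\le CN(0)\le C|\delta(0)|. \tag{8}$$

The second bound gives $V_s\le CV$.

Let $s\le\theta a$, and restrict attention to an $a$-separated subset of the support. Paths with different labels have $|\delta(s)|\ge a-2\pi s\ge a/2$ and $|\dot\delta|\le2\pi$. Together with (8), this shows that $Z_s\mapsto U_s$ is $C/a$-Lipschitz on that subset. Its extension has residual at most $2\pi$ elsewhere, which proves the first part of (6).

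For $s\ge1-\theta$, paths with different labels are at least $\Delta/2$ apart. The map $Z_s\mapsto\mathbb E[U_s\mid\kappa]$ is thus $4\pi/\Delta$-Lipschitz and has error $V_s$. This proves the second part.

Use these maps on $[0,\theta a]$ and $[1-\theta b,1]$, fit exactly in between, and apply Lemma 1 to obtain (7). ∎

For a monotone assignment, Lemma 2(c) bounds the integral in (7) by $\log(1/ab)+C$. This proves Theorem 1(ii). ∎

## C Proof of Theorem 2

From now on, constants may also depend on $\rho$, $d$ and the cells. Let $\Phi^k_s(x)$ be the position at time $s$ on the arc from $x$ to $c_k$. In polar coordinates about $c_k$, this map multiplies the radius by $1-s$. Uniformly on compact sets avoiding $-c_k$, its Jacobian is $1+O(s)$ and

$$\Phi^k_s(x)=x+s\xi_k(x)+O(s^2),\qquad(\Phi^k_s)^{-1}(z)=z-s\xi_k(z)+O(s^2). \tag{9}$$

If each $\Omega_i\cap\Omega_j$ is a compact subset of a smooth hypersurface, deleting the $a$-neighborhood of these sets shows that

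$$T(a)\le Ca. \tag{10}$$

For nearest-center cells, $J=\frac{\omega}{\sin\omega}(c_i-c_j)=|J|n$ on $\Gamma$, and $\langle\xi_i,n\rangle=-\langle\xi_j,n\rangle=|J|/2$.

### C.1 The Error Near Each End

**Lemma 5 (Error across an opening gap).** *Take nearest-center cells, or cosine cells with $\langle J,n\rangle>0$ that satisfy Assumption 1. Let $Q\subset\Gamma$ be compact. As $s\to0$, uniformly for $\lambda$ in compact subsets of $(0,\infty)$,*

$$\mathcal E(s,\lambda/s)\ge(1-o(1))\,\frac{s}{12\lambda}\int_Q\big(|J|-\lambda\langle J,n\rangle-Cs\big)_+^3\,\rho\,dA .$$

*Proof.* For bounded $y$ and small $s$, the coordinates $(x,y)\mapsto\exp_x(syn)$, $x\in Q$, are injective. Their volume element is $(1+O(s))\,s\,dy\,dA$.

Fix $x\in Q\cap\Omega_i\cap\Omega_j$ and $0\le r\le\pi/\lambda$. Let $z_\pm$ be the points with coordinates

$$y_+=\langle\xi_i,n\rangle+Cs+r,\qquad y_-=\langle\xi_j,n\rangle-Cs-r .$$

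By (9), for $C$ large, $z_+$ is reached at time $s$ from $\Omega_i$ and $z_-$ from $\Omega_j$. The arriving densities are $\rho(x)(1+o(1))$, and the velocities are $\xi_i(x)+O(s)$ and $\xi_j(x)+O(s)$.

A $\lambda/s$-Lipschitz map changes by at most $\lambda(y_+-y_-)$ between these points. Its two squared residuals therefore sum to at least

$$\tfrac12\big(|J|-\lambda\langle J,n\rangle-Cs-2\lambda r\big)_+^2 .$$

Integrate over $r$ and $x$. ∎

**Lemma 6 (Limiting error profiles).** *In the setting of Theorem 2, for each $\lambda>0$,*

$$\lim_{s\to0}\frac{\mathcal E(s,\lambda/s)}s=\frac P{12}\,\frac{(1-\lambda)_+^3}{\lambda},\qquad\lim_{s\to0}\mathcal E(1-s,\lambda/s)=V_1(1-\lambda)_+^2 .$$

*Proof.* The lower bounds follow from Lemma 5, by exhausting $\Gamma$, and from (4). Both proposed limits are continuous in $\lambda$ and vanish for $\lambda\ge1$. For the upper bounds it therefore suffices to attain them, for each $\lambda\in(0,1)$, with Lipschitz constant $\lambda/s+C$.

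*Late end.* Predict $\lambda U_{1-s}+(1-\lambda)\mathbb E[U_{1-s}\mid\kappa]$. The error is $(1-\lambda)^2V_{1-s}$. The Lipschitz constant is at most $\lambda/s+C$ within a label, by Lemma 2(c), and at most $4\pi/\Delta$ across labels.

*Early end.* Let $u$ be a field that fits exactly at the later time $t=s/\lambda$. Lemma 2(c) allows $\operatorname{Lip}(u)\le\lambda/s+C$. On $\Phi^k_t(\Omega_k)$ we have $u=\xi_k/(1-t)$. We evaluate this field at time $s$.

Choose $M$ large, depending on $\lambda$. If a starting point in $\Omega_i$ is at least $Ms$ from every bisector of $c_i$ and another center, then (9) places its position at time $s$ in $\Phi^i_t(\Omega_i)$. Its residual is $O(s)$, so such points contribute $O(s^2)$ in total.

Every other point of $\Omega_i$ has the form $x_y=\exp_x(syn)$. Here $x$ lies on the bisector of $c_i$ and some $c_j$, the normal $n$ points toward $c_i$, and $0\le y\le M$. If $x\notin\Omega_i$, then $x_y\notin\Omega_i$ for small $s$. Points lying in three cells have zero area on the bisector, because no three centers are collinear. By bounded convergence, only $x\in\Gamma\cap\Omega_i\cap\Omega_j$ contributes at order $s$.

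For such $x$, consider $F_s(\zeta)=u(\exp_x(s\zeta))$ on the tangent space. These maps are bounded and $(\lambda+Cs)$-Lipschitz. By (9),

$$F_s(\zeta)\to\xi_i(x)\ \text{ if }\langle\zeta,n\rangle>\frac{|J|}{2\lambda},\qquad F_s(\zeta)\to\xi_j(x)\ \text{ if }\langle\zeta,n\rangle<-\frac{|J|}{2\lambda}.$$

Any subsequential limit is $\lambda$-Lipschitz and changes by $J$ along each normal segment across this slab. The segment has length $|J|/\lambda$, so equality in the triangle inequality forces the limit to be affine on it. Thus $F_s$ converges locally uniformly to this linear ramp.

The rescaled position of $\Phi^i_s(x_y)$ tends to $yn+\xi_i(x)$. Its residual therefore has limiting norm $\big((1-\lambda)|J|/2-\lambda y\big)_+$. Finally,

$$\int_0^\infty\Big(\frac{(1-\lambda)|J|}2-\lambda y\Big)_+^2dy=\frac{(1-\lambda)^3|J|^3}{24\lambda}.$$

Integrating against $\rho\,dA$ and adding the two sides of $\Gamma$ proves the upper bound. ∎

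### C.2 Optimal Allocation of the Budget

For $\eta>0$ define

$$g_\eta(s)=\inf_{\ell\ge0}\Big\{\ell+\frac{w(s)\mathcal E(s,\ell)}\eta\Big\},\qquad\mathcal G(\eta)=\inf_{L\ge0}\Big\{L+\frac{D(L)}\eta\Big\}.$$

The first infimum may be taken over rational $\ell$, so Lemma 1 gives $\mathcal G(\eta)=\int_0^1g_\eta$. It also gives $g_\eta(s)\uparrow\ell^*(s)$ as $\eta\downarrow0$.

We treat both ends together, replacing $s$ by $1-s$ at the late end. The parameters are as follows, with $I$ computed in Step 2.

| End | $p$ | $A$ | $f(\lambda)$ | $I$ |
|---|---|---|---|---|
| Early | $2$ | $A_0=w(0)P/12$ | $(1-\lambda)_+^3/\lambda$ | $\frac32\log3$ |
| Late | $1$ | $A_1=w(1)V_1$ | $(1-\lambda)_+^2$ | $\log2$ |

Put $H(s,\lambda)=s^{1-p}w(s)\mathcal E(s,\lambda/s)$, so that

$$s\,g_\eta(s)=\inf_{\lambda\ge0}\big\{\lambda+(s^p/\eta)H(s,\lambda)\big\}. \tag{11}$$

**Step 1: Uniform bounds.** For small $s$ and all $\lambda\ge0$, we have $H(s,\lambda)\ge C^{-1}(1-\lambda-Cs)_+^3$. At the late end this follows from (4). At the early end it follows from Lemma 5 for $\lambda\in[\frac12,1]$, and from monotonicity for smaller $\lambda$. Minimizing in (11) and using Lemma 2(c) gives

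$$1-Cs-C(\eta/s^p)^{1/2}\le s\,g_\eta(s)\le s\,\ell^*(s)\le1+Cs. \tag{12}$$

Letting $\eta\to0$ shows that $\ell^*(s)-1/s$ is bounded near the end. Hence $\Lambda$ is finite.

We also have $g_\eta(s)\le C\eta^{-1/p}$ for $s\le\frac12$ and $\eta\le1$. For $s\ge\theta\eta^{1/p}$ this follows from $\ell^*\le C/s$. For smaller $s$ it follows from (6), using $a=\sqrt\eta$ and (10) at the early end.

**Step 2: The rescaled problem.** Let $\phi(y)=\inf_{\lambda>0}\{\lambda+yf(\lambda)\}\le1$. By Lemma 6, $H(s,\lambda)\to Af(\lambda)$ pointwise. Since $H$ is nonincreasing in $\lambda$, rounding $\lambda\in[0,1]$ up to a fine finite grid shows that the infima in (11) converge as well. Thus, for each $\tau>0$,

$$\eta^{1/p}g_\eta(\eta^{1/p}\tau)\to\phi(A\tau^p)/\tau. \tag{13}$$

The function $f$ is strictly convex on $(0,1)$. The minimizer $\lambda(y)$ satisfies $y=-1/f'(\lambda)$ whenever it is positive, and $\phi=\lambda+y\phi'$. Integration by parts gives

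$$I:=\lim_{Y\to\infty}\Big(\int_0^Y\frac{\phi(y)}y\,dy-\log Y\Big)=1+\int_0^1\log|f'(\lambda)|\,d\lambda .$$

Substituting $|f'|=(1-\lambda)^2(1+2\lambda)/\lambda^2$ and $|f'|=2(1-\lambda)$ gives the tabulated values.

**Step 3: Matching the scales.** Split $[0,\frac12]$ at $M\eta^{1/p}$ and at a small $s_1$, and let $\eta\to0$.

- By (13) and bounded convergence, the first integral of $g_\eta$ tends to $\frac1p\int_0^{AM^p}\phi(y)\,dy/y$.
- By (12), the second equals $\log\big(s_1/(M\eta^{1/p})\big)+O(s_1+M^{-p/2})$.
- By monotone convergence, the third tends to $\int_{s_1}^{1/2}\ell^*$.

Now let $M\to\infty$ and $s_1\to0$. Using $\int_0^{1/2}ds/(1-s)=\log2$, we obtain

$$\int_0^{1/2}g_\eta=\frac1p\Big(\log\frac A\eta+I\Big)+\int_0^{1/2}\Big(\ell^*-\frac1s-\frac1{1-s}\Big)ds+o(1).$$

Adding the two ends gives

$$\mathcal G(\eta)=\tfrac32\log\tfrac1\eta+B+o(1),\qquad B=\tfrac12\log A_0+\tfrac34\log3+\log(2A_1)+\Lambda. \tag{14}$$

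**Step 4: Duality.** For every $\eta$ we have $D(L)\ge\eta(\mathcal G(\eta)-L)$. Taking $\eta=e^{2(B-L)/3-1}$ gives

$$D(L)\ge\big(\tfrac32+o(1)\big)e^{2(B-L)/3-1}.$$

Conversely, Theorem 1 shows that $D$ is positive and tends to zero. Let $-\eta_L$ be a subgradient of the convex function $D$ at $L$. Then $\eta_L>0$, $\eta_L\to0$, and $D(L)=\eta_L(\mathcal G(\eta_L)-L)$. Insert (14) and use

$$\sup_{\eta>0}\eta\big(\tfrac32\log\tfrac1\eta+x\big)=\tfrac32e^{2x/3-1}$$

to get the matching upper bound. Hence

$$D(L)\sim\frac{3^{3/2}}{2e}\,(4A_0A_1^2)^{1/3}e^{-2(L-\Lambda)/3}.$$

Substituting $A_0$ and $A_1$ proves Theorem 2. ∎

## D Proof of Theorem 3

### D.1 The Optimal Exponent

Let $\mu$ be the law of $X$. For every assignment, $V$ is at least the optimal $K$-means cost of $\mu$, which is positive. We show that feasibility implies $T(a)\ge a/C$ for $a\le1$.

Let $G$ be $a$-separated, with slices $G_k\subset\mathbb S$ and complement of probability $\tau$. We may assume $\tau\le\frac12\min(1/K,1-m)$. For a most likely label $k$,

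$$\mu(G_k)\ge\frac1{2K},\qquad\mu\Big(\bigcup_{j\ne k}G_j\Big)\ge\frac{1-m}2 .$$

The function $h=\min\{1,\operatorname{dist}(\cdot,G_k)/a\}$ equals $0$ on the first set and $1$ on the second. Its gradient vanishes almost everywhere on both. Since $\rho$ is bounded above and below, the $L^1$ Poincaré inequality on the sphere gives

$$C^{-1}\le\inf_{t\in\mathbb R}\int|h-t|\,d\mu\le C\int|\nabla h|\,d\mu\le C\tau/a .$$

Thus $T(a)\ge a/C$, and Theorem 1(i) yields $D(L)\ge C^{-1}e^{-2L/3}$.

By Lagrange duality, the squared-angle assignment has cells $\Omega_k$ on which $\angle(x,c_k)^2+\psi_k$ is minimal. Adding two cell inequalities gives (2).

By the triangle inequality, $\angle(x,c_i)^2-\angle(x,c_j)^2$ has its unique maximum at $x=-c_i$. If $-c_i\in\Omega_i$, every other cell would therefore be contained in $\{-c_i\}$, contradicting $m<1$. By compactness, the path lengths are at most some $\bar\omega<\pi$.

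Near $\Omega_i\cap\Omega_j$, the same difference is smooth with gradient $-2(\xi_i-\xi_j)\ne0$. Hence (10) holds, and Theorem 1(ii) gives $D(L)\le Ce^{-2L/3}$. This proves part (i).

### D.2 Shear of Cosine Cells

At $x\in\Omega_i\cap\Omega_j$, write $\xi_i=\omega_ie_i$ and $\xi_j=\omega_je_j$ with unit tangent vectors $e_i,e_j$. The tangential part of $c_i-c_j$ is $\nu=e_i\sin\omega_i-e_j\sin\omega_j$, and

$$\langle J,\nu\rangle=(\omega_i-\omega_j)(\sin\omega_i-\sin\omega_j)+(\omega_i\sin\omega_j+\omega_j\sin\omega_i)\big(1-\langle e_i,e_j\rangle\big).$$

This is positive because the angles are acute and $c_i\ne c_j$. So $n=\nu/|\nu|$ is defined on all of $\Omega_i\cap\Omega_j$, and $|J|/\langle J,n\rangle$ is continuous there. By Assumption 1, $\Theta$ is the finite maximum of this ratio over all such intersections.

If nearest-center assignment is feasible, then $\psi=0$ and $\Theta=1$. Otherwise the prices are not all equal. Every cell is nonempty, since a cell with positive price has mass $m$ and a cell with zero price contains its center. As the sphere is connected, two cells with different prices meet.

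On their intersection $\omega_i\ne\omega_j$. By Assumption 1 the intersection contains a piece of hypersurface of dimension $d-2\ge1$. It meets the great circle through $c_i$ and $c_j$ in at most two points, and at every other point $e_i,e_j$ are linearly independent. Since $\omega/\sin\omega$ is strictly increasing, $J$ is not parallel to $\nu$ there. Hence $\Theta>1$.

### D.3 The Exponent for Cosine Assignment

**Lower bound.** Fix $0<\lambda<\Theta$. Choose a compact $Q\subset\Gamma$ of positive area on which $|J|>\lambda\langle J,n\rangle$. Lemma 5 gives $s_1>0$ such that $\mathcal E(s,\lambda/s)\ge s/C$ for $s\le s_1$.

Consider a field with budget at most $L$ and loss $R<s_1^2$. Lemma 3 gives $R>0$ and $L_1\ge\log(1/R)-C$. The set $S=\{s\le s_1:\operatorname{Lip}(u_s)\le\lambda/s\}$ satisfies $\int_Ss\,ds\le CR$. Since $1/s\le s/R$ for $s\ge\sqrt R$,

$$L_0\ge\lambda\int_{\sqrt R}^{s_1}\frac{ds}s-\frac\lambda R\int_Ss\,ds\ge\frac\lambda2\log\frac1R-C .$$

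Adding the bounds on $L_0$ and $L_1$ gives $D(L)\ge C^{-1}e^{-2L/(2+\lambda)}$. Let $\lambda\uparrow\Theta$.

**Upper bound.** We estimate $\ell^*$. For equal labels, (2) holds with equality, so Lemma 2(c) and (8) give $|\dot\delta|\le(1/(1-s)+C)|\delta|$.

Now take paths from $x\in\Omega_i$ and $x'\in\Omega_j$, $i\ne j$, with lengths $\omega,\omega'<\pi/2$. The cell inequalities give

$$\langle x-x',c_i-c_j\rangle\ge0. \tag{15}$$

Suppose the paths meet at a time $s\in(0,1)$. Then (15), the triangle inequality and concavity of the cosine on $[0,\pi/2]$ give

$$\begin{aligned}\cos\omega+\cos\omega'&\ge\langle x,c_j\rangle+\langle x',c_i\rangle\\&\ge\cos\big(s\omega+(1-s)\omega'\big)+\cos\big(s\omega'+(1-s)\omega\big)\\&\ge\cos\omega+\cos\omega'.\end{aligned}$$

Equality forces $\omega=\omega'$ and makes the broken path from $x$ to $c_j$ a geodesic. The two velocities then agree, so $c_i=c_j$, a contradiction. By compactness, $|\dot\delta|/|\delta|$ is bounded for different labels on $[s_1,1]$, for every $s_1>0$.

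Finally, take a sequence of such pairs and times $s\to0$ along which $s|\dot\delta(s)|/|\delta(s)|\ge1$. Then $|\delta(0)|=O(s)$. Along a subsequence the labels are fixed, both starting points tend to a point of $\Omega_i\cap\Omega_j$, and $\delta(0)/s$ tends to a tangent vector $\zeta$. By (15), $\langle\zeta,n\rangle\ge0$. Therefore

$$\frac{s|\dot\delta(s)|}{|\delta(s)|}\to\frac{|J|}{|\zeta+J|}\le\frac{|J|}{\langle J,n\rangle}\le\Theta .$$

It follows that $\ell^*(s)\le(\Theta+\epsilon)/s+1/(1-s)+C_\epsilon$ for every $\epsilon>0$. Apply (7) and (10) with $b=a^2$ to get

$$D\big((2+\Theta+\epsilon)\log(1/a)+C_\epsilon\big)\le Ca^2 .$$

Letting $a\to0$ and then $\epsilon\to0$ proves part (ii). ∎
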